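\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Laplacian Controllability Criterion for Connected Threshold Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Hsu's necessary and sufficient condition for a binary control matrix to control the Laplacian dynamics on a connected threshold graph. The Laplacian matrix is written as an alternating sum of Laplacians of nested complete graphs. This identity displays all the eigenspaces, and the condition becomes a comparison of each row of the control matrix with an average of earlier rows. The proof needs no induction and no information about degrees, and it quotes only the Popov--Belevitch--Hautus test. Hsu's eigenvector algorithm and minimum numbers of controllers follow as corollaries. His single-input result for two antiregular graphs joined by an edge is also given a short proof, for graphs with at least four vertices in total.
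\end{abstract}

\section{Introduction}

In a consensus network, each agent moves toward the states of its neighbors, and outside signals reach selected agents. Whether these signals can steer the whole network depends on the Laplacian eigenspaces of the communication graph~\cite{mes10}. For an arbitrary graph, symmetries and vertex partitions provide obstructions to controllability~\cite{rah09} and bounds on the dimension of the controllable subspace~\cite{zha14}. Exact structural criteria have mostly been found one graph family at a time.

Threshold graphs form one such family. Aguilar and Gharesifard~\cite{agu15} settled the case of one binary input. Hsu~\cite[Theorem~III.4]{hsu17} characterized all binary control matrices that control a connected threshold graph, by means of one rank test for each repeated degree. This is the theorem we reprove. The original argument orders the vertices by degree, uses the Ferrers diagram to analyze an algorithm that produces eigenvectors, and then passes eigenvectors between the graph and a chain of subgraphs. Mousavi, Haeri and Mesbahi treated inputs attached to single vertices, for threshold graphs~\cite{mou18a} and for cographs~\cite{mou18b}, by induction on the union and join formulas of Merris~\cite{mer98}.

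The spectral facts behind these results are well known. The eigenvalues were determined by Merris~\cite{mer94} and by Hammer and Kelmans~\cite{ham96}. An orthogonal eigenbasis shared by all threshold graphs of a given order is recorded by Diaconis, Holmes and Janson~\cite[Sec.~9]{dia09}, and it characterizes these graphs~\cite{mac24}. It has also been derived from commutation relations~\cite{bre23,ke25} and by induction~\cite{sci26}. Another eigenbasis, with four types of vectors, is verified in~\cite[Prop.~3.1]{cai26}. The shortest route to Hsu's theorem that we can assemble from this literature has three preparatory steps. One checks the shared basis entry by entry, determines which eigenvalues coincide (for instance by the case analysis of degrees in~\cite[Lemma~1]{mou18a}), and changes basis in each eigenspace to reach the rank tests.

Our first contribution is to replace these steps by one identity,
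\[
\cL=K_{n_q}-K_{n_{q-1}}+K_{n_{q-2}}-\cdots\pm K_{n_1},
\]
where $n_q>\cdots>n_1$ and $K_n$ is the Laplacian of the complete graph on the first $n$ vertices. Each term either annihilates or rescales the vectors that occur in the rank tests. The eigenvalues are then the partial sums of $n_q-n_{q-1}+\cdots\pm n_1$, and they are distinct because the terms decrease. The entire proof consists of Lemma~\ref{lem:alt}, Theorem~\ref{thm:eig} and Theorem~\ref{thm:ctrl}. Our second contribution concerns Hsu's graph made of two antiregular graphs. Provided it has at least four vertices, one norm inequality replaces the interlacing, min--max and determinant arguments of~\cite{hsu17}.

The ingredients have antecedents. The identity iterates the classical fact that the Laplacians of a graph and of its complement add up to that of a complete graph, although we have not seen it used in this form for the present problem. Alternating sums of subtree sizes appear, at the end of a recursion, in the proof of~\cite[Lemma~1]{mou18b}. The observation that a binary input separating the first two vertices takes care of the remaining simple eigenvalues comes from~\cite{agu15,hsu17}.

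\section{Preliminaries}

Write $\II_n=\{1,\dots,n\}$. The standard basis vectors are $e_1,e_2,\dots$, and $\one$ is the all-ones vector. Graphs are simple and undirected. The Laplacian $\cL$ of a graph acts by $(\cL x)_i=\sum_{j\sim i}(x_i-x_j)$, where $\sim$ denotes adjacency.

A \emph{connected threshold graph} on $k\ge2$ vertices is specified by a binary string $(s_2,\dots,s_k)$ with $s_k=1$. Its vertex set is $\II_k$, and vertices $i<j$ are adjacent exactly when $s_j=1$. Split $\{2,\dots,k\}$ into the maximal intervals on which $s_j$ is constant. These are the \emph{runs}
\[
R_r=\{n_{r-1}+1,\dots,n_r\},\qquad r\in\II_q,
\]
where $1=n_0<n_1<\cdots<n_q=k$. Vertex $1$ belongs to no run. The values on the runs alternate and end with $1$, so
\begin{equation}\label{eq:adj}
i\sim j\iff q-r\text{ is even}\qquad(i<j,\ j\in R_r).
\end{equation}

We study the system $\dot x=-\cL x+Bu$ with $B\in\RR^{k\times p}$, abbreviated $(\cL,B)$. The control matrix $B$ is \emph{binary} if its entries lie in $\{0,1\}$, and \emph{terminal} if each column has exactly one nonzero entry. Denote its rows by $b_1,\dots,b_k$, and put
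\[
g_n=\frac{b_1+\cdots+b_n}{n}.
\]

Hsu's condition involves the following objects. A run $R_r$ is a \emph{succession} if $r=1$ or $|R_r|\ge2$. Its \emph{essential substring} is $(s_2,\dots,s_{k_r})$, where $k_r=n_r$ for a run of ones and $k_r=n_r+1$ for a run of zeros. The \emph{local control matrix} $\hat B_r$ consists of the first $k_r$ rows of $B$. The \emph{local checking matrix} $C_r\in\RR^{k_r\times|R_r|}$ has the columns $e_{n_r}-e_j$ for $j\in R_r\setminus\{n_r\}$, and the further column
\[
n_{r-1}e_{n_r}-(e_1+\cdots+e_{n_{r-1}}).
\]
In~\cite{hsu17} the vertices are listed by degree. This permutes the rows of $C_r$ and $\hat B_r$ in the same way and does not affect the rank of $C_r^T\hat B_r$.

The only result we quote is the Popov--Belevitch--Hautus test.

\begin{thm}[see \cite{chen99}]\label{thm:pbh}
For a real symmetric matrix $\cL$, the system $(\cL,B)$ is controllable if and only if $x^TB\ne0$ for every eigenvector $x$ of $\cL$.
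\end{thm}

\section{Main Results}

In the first two subsections, $\cL$ is the Laplacian of a connected threshold graph on $k\ge2$ vertices with runs $R_1,\dots,R_q$.

\subsection{Laplacian Eigenspaces from Nested Complete Graphs}

Let $K_n\in\RR^{k\times k}$ be the Laplacian of the graph whose edges are all the pairs in $\II_n$. Thus $(K_nx)_i=nx_i-(x_1+\cdots+x_n)$ for $i\le n$, and the other entries of $K_nx$ vanish. In particular,
\begin{equation}\label{eq:K}
K_nx=\begin{cases}
0&\text{if $x$ is constant on $\II_n$,}\\
nx&\text{if $x$ is supported in $\II_n$ and $\one^Tx=0$.}
\end{cases}
\end{equation}

\begin{lem}\label{lem:alt}
$\cL=\sum_{t=1}^q(-1)^{q-t}K_{n_t}$.
\end{lem}

\begin{IEEEproof}
A pair $i<j$ with $j\in R_r$ lies in $\II_{n_t}$ exactly when $t\ge r$. The right side therefore gives this pair the weight $\sum_{t=r}^q(-1)^{q-t}$, which is $1$ if $q-r$ is even and $0$ otherwise. This agrees with~\eqref{eq:adj}.
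\end{IEEEproof}

For $r\in\II_q$ and $j\in R_r$, define
\[
\lambda_r=\sum_{t=r}^q(-1)^{q-t}n_t,\qquad
w_j=e_j-\frac{e_1+\cdots+e_{n_{r-1}}}{n_{r-1}}.
\]

\begin{thm}\label{thm:eig}
The numbers $\lambda_1,\dots,\lambda_q$ are distinct and positive, and they are the nonzero eigenvalues of $\cL$. The eigenspace of $\lambda_r$ has the basis $\{w_j:j\in R_r\}$, and the kernel is spanned by $\one$.
\end{thm}

\begin{IEEEproof}
For $j\in R_r$, the vector $w_j$ is constant on $\II_{n_{r-1}}$, is supported in $\II_{n_r}$, and has sum zero. Lemma~\ref{lem:alt} and~\eqref{eq:K} give $\cL w_j=\lambda_rw_j$. Also $\cL\one=0$. The vectors $\one,w_2,\dots,w_k$ form a basis of $\RR^k$, because $w_j$ is orthogonal to $\one$ and has its last nonzero entry in position $j$.

A nonempty alternating sum $a_1-a_2+a_3-\cdots$ of strictly decreasing positive numbers is positive, as one sees by pairing consecutive terms. Each $\lambda_r$ is such a sum, and so, up to sign, is $\lambda_r-\lambda_{r'}$ for $r\ne r'$.
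\end{IEEEproof}

This is all that the controllability criterion requires. For use in the corollaries, we also read off the diagonal in Lemma~\ref{lem:alt}. It gives $\deg(1)=\deg(2)$ and
\begin{equation}\label{eq:deg}
\deg(j)=\sum_{t=r}^q(-1)^{q-t}(n_t-1)=\lambda_r-s_j\qquad(j\in R_r).
\end{equation}
These alternating sums are again distinct for distinct $r$. Hence there are $q$ different degrees, and the \emph{degree classes} are $\{1\}\cup R_1,R_2,\dots,R_q$.

We next recover Hsu's eigenvector algorithm, together with Merris's description~\cite{mer94} of the spectrum by the conjugate degrees $d_i^*=|\{v:\deg(v)\ge i\}|$.

\begin{cor}[{\cite[Theorem~III.2]{hsu17}}]\label{cor:alg}
Write $\cL$ with the vertices in order of nonincreasing degree. Replace every entry $\ell$ above the diagonal by $-1-\ell$, reset the diagonal so that all columns have sum zero, delete the zero column, and append $\one$. The resulting columns are orthogonal, and the $i$th one is an eigenvector of $\cL$ with eigenvalue $d_i^*$.
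\end{cor}

\begin{IEEEproof}
Let $\tau$ be the number of ones in the string. Form a list $v_1,\dots,v_k$ by taking the vertices with $s_j=1$ in decreasing order of $j$, then vertex $1$, and then the vertices with $s_j=0$ in increasing order of $j$. The degrees do not increase along the list, and $\deg(v_{\tau+1})=\tau$. The neighbors of any vertex $v$ are the first $\deg(v)$ listed vertices other than $v$. Reordering a degree class does not change the matrix, so we may use this list.

The vertices $i<j$ are exactly the non-neighbors of $j$ listed before $j$ and the neighbors of $j$ listed after $j$. The procedure therefore turns the column of vertex $j$ into
\[
h_j=(j-1)e_j-(e_1+\cdots+e_{j-1}).
\]
Only $h_1$ is zero. For $i<j$, the vector $h_i$ has sum zero and $h_j$ is constant on its support, which gives orthogonality. For $j\in R_r$, Lemma~\ref{lem:alt} and~\eqref{eq:K} give $\cL h_j=\lambda_rh_j$.

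If $i\le\tau$, the vertices of degree at least $i$ are $v_i$ and its neighbors, so $d_i^*=\deg(v_i)+1$. If $\tau<i<k$, they are the neighbors of $v_{i+1}$, so $d_i^*=\deg(v_{i+1})$. By~\eqref{eq:deg}, in both cases $d_i^*$ is the eigenvalue of the $i$th retained column. Finally, $d_k^*=0$ is the eigenvalue of $\one$.
\end{IEEEproof}

\begin{exmp}\label{ex:one}
The string $(0,0,1,1,0,0,0,1,0,1)$ considered in~\cite{hsu17} has runs ending at $3,5,8,9,10,11$. Hence
\[
\cL=K_{11}-K_{10}+K_9-K_8+K_5-K_3.
\]
The partial sums of $11-10+9-8+5-3$ are the eigenvalues $11,1,10,2,7,4$. Their multiplicities $1,1,1,3,2,2$ are the run lengths, read from the right.
\end{exmp}

\subsection{The Controllability Criterion}

Let $M_r$ be the matrix with rows $b_j-g_{n_{r-1}}$, $j\in R_r$. The second item below is Hsu's theorem~\cite[Theorem~III.4]{hsu17}.

\begin{thm}\label{thm:ctrl}
Let $\cL$ be the Laplacian of a connected threshold graph on $k\ge2$ vertices, and let $B\in\RR^{k\times p}$.
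\begin{enumerate}
\item $(\cL,B)$ is controllable if and only if $g_k\ne0$ and every $M_r$ has full row rank.
\item If $B$ is binary, then $(\cL,B)$ is controllable if and only if $C_r^T\hat B_r$ has full row rank for every succession $R_r$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
We have $\one^TB=kg_k$, and $w_j^TB=b_j-g_{n_{r-1}}$ for $j\in R_r$. Item~1) thus follows from Theorems~\ref{thm:pbh} and~\ref{thm:eig}.

The rows of $C_r^T\hat B_r$ are $b_{n_r}-b_j$, for $j\in R_r\setminus\{n_r\}$, and $n_{r-1}(b_{n_r}-g_{n_{r-1}})$. They arise from the rows of $M_r$ by invertible row operations, so the two matrices have the same rank. The condition in item~2) is therefore necessary.

Conversely, suppose that it holds. Then the first row $b_2-b_1$ of $M_1$ is nonzero, so some column of $B$ has both a $0$ and a $1$ among its first two entries. For every $n\ge2$, the corresponding coordinate of $g_n$ lies strictly between $0$ and $1$, so $g_n$ is not a binary vector. In particular $g_k\ne0$. A run that is not a succession is a single vertex $j\ge3$, and the only row $b_j-g_{j-1}$ of its matrix is nonzero for the same reason. Item~1) now gives controllability.
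\end{IEEEproof}

\begin{rem}
Item~2) needs the binary hypothesis. For the string $(0,1)$ and $B=[\,0\ 2\ 1\,]^T$, the only succession passes its test, but $M_2=b_3-g_2=0$.
\end{rem}

\begin{cor}[{\cite[Corollary~III.5]{hsu17}}]\label{cor:min}
Among the matrices $B\in\RR^{k\times p}$ for which $(\cL,B)$ is controllable:
\begin{enumerate}
\item the least possible rank of the rows belonging to a degree class of size $m$ is $m-1$;
\item the least $p$ is $\max_r|R_r|$, the largest eigenvalue multiplicity, and a binary $B$ attains it;
\item the least $p$ for a terminal $B$ is $k-q$, where $q$ is the number of distinct degrees.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
If every $M_r$ has full row rank, then $p\ge\max_r|R_r|$, and the rows of $B$ in each degree class are affinely independent (for the first class, recall that $g_{n_0}=b_1$). Thus a class of size $m$ has rank at least $m-1$. In particular, $B$ has at least $k-q$ nonzero rows, and a terminal $B$ needs a separate column for each. This proves the lower bounds.

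Two designs attain them. For item~2), connect the $i$th vertex of every run to controller $i$, and leave vertex $1$ unconnected. For items~1) and~3), give a controller of its own to each vertex other than $n_1,\dots,n_q$. All connections have weight $1$, so $g_k\ne0$.

Suppose that $\sum_{j\in R_r}c_j(b_j-g_a)=0$, where $a=n_{r-1}$. In the first design each $b_j-g_a$ has coordinate sum $1/a$. In the second, each has the entry $-1/a$ at the controller of vertex $1$. Either way $\sum c_j=0$, and hence $\sum c_jb_j=0$. The rows $b_j$, $j\in R_r$, are distinct standard basis vectors, apart from at most one zero row. So all $c_j$ vanish, and Theorem~\ref{thm:ctrl} applies.
\end{IEEEproof}

\begin{exmp}
For the graph of Example~\ref{ex:one}, the first design attaches three controllers to $\{2,4,6,9,10,11\}$, $\{3,5,7\}$ and $\{8\}$. The second attaches five controllers to the vertices $1,2,4,6,7$.
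\end{exmp}

\subsection{Single-Input Control of Two Linked Antiregular Graphs}

A connected \emph{antiregular} graph on $n\ge2$ vertices is a connected threshold graph whose runs all have length one. Its two vertices of equal degree are $1$ and $2$, and they are interchangeable. By Theorem~\ref{thm:eig}, its eigenvalues are simple and integral, and no eigenvector vanishes at vertex $1$ or $2$. The eigenvalues of $w_2,\dots,w_{n-1}$ lie in $\II_{n-1}$, since for $r<q$ both $\lambda_r$ and $n-\lambda_r$ are positive alternating sums. By Theorem~\ref{thm:ctrl}, a binary vector $b$ controls the graph exactly when $b_1\ne b_2$, as first shown in~\cite{agu15}.

\begin{thm}\label{thm:two}
Let $H$ and $F$ be connected antiregular graphs on $n$ and $m$ vertices, where either $n\ge3$ and $m\ge2$, or $n=m=2$. Form $G$ from their disjoint union by joining the dominating vertex $n$ of $H$ to the first vertex $v$ of $F$. Then:
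\begin{enumerate}
\item no eigenvector of the Laplacian $\cL_G$ vanishes at vertex $1$ or $2$ of $H$, and consequently all its eigenvalues are simple;
\item for a binary vector $b$ supported on $H$, the system $(\cL_G,b)$ is controllable if and only if $b_1\ne b_2$, that is, if and only if $b$ controls $H$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Extend the eigenvectors $w_2,\dots,w_{n-1}$ of $H$ by zeros. They vanish at both ends of the new edge, so they are eigenvectors of $\cL_G$, with distinct eigenvalues in $\II_{n-1}$. Their orthogonal complement $U$ is invariant under $\cL_G$ and consists of the vectors that are constant on the vertices $1,\dots,n-1$ of $H$.

Let $x\in U$ be an eigenvector with eigenvalue $\lambda$. Let $c$ be its value on these vertices, let $y$ be its restriction to $F$, and put $f=x_n-y_v$. In the equation $\cL_Gx=\lambda x$, the first row, the sum of the rows of $H$, and the rows of $F$ give, respectively,
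\begin{gather}
x_n=(1-\lambda)c,\qquad f=\lambda(n-\lambda)c,\label{eq:H}\\
(\cL_F-\lambda I)y=fe_v.\label{eq:F}
\end{gather}
If $c=0$, then $x_n=f=y_v=0$, and $y$ is an eigenvector of $\cL_F$ vanishing at $v$. This is impossible, so we may normalize $c=1$.

We claim that $\lambda\notin\II_{n-1}$. Otherwise~\eqref{eq:H} gives $f>0$ and $y_v=1-\lambda-f\le-f$. If $z$ were an eigenvector of $\cL_F$ for $\lambda$, multiplying~\eqref{eq:F} by $z^T$ would give $z_v=0$, which is impossible. The eigenvalues of the symmetric matrix $\cL_F-\lambda I$ are therefore nonzero integers, and in the Euclidean norm
\[
\|y\|\le\|(\cL_F-\lambda I)y\|=f\le|y_v|.
\]
Thus $y$ is a nonzero multiple of $e_v$. This violates~\eqref{eq:F} at any neighbor of $v$ in $F$, and the claim follows.

Hence every eigenvector of $\cL_G$ is a multiple either of one of $w_2,\dots,w_{n-1}$ or of a vector $x$ as above. The restriction of such an $x$ to $H$ is $(1,\dots,1,1-\lambda)^T$ with $\lambda\ne1$. This proves item~1).

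Suppose that $b_1\ne b_2$. Then $b^Tw_j\ne0$ because $b$ controls $H$. Moreover $\beta=b_1+\cdots+b_n$ lies in $\II_{n-1}$, so $b^Tx=\beta-\lambda b_n\ne0$. Theorem~\ref{thm:pbh} gives controllability. If instead $b_1=b_2$, then $b$ is orthogonal to the eigenvector $w_2$ when $n\ge3$. When $n=m=2$, the graph $G$ is a path on four vertices, and $b$ is orthogonal to its eigenvector $(1,-1,-1,1)^T$.
\end{IEEEproof}

\begin{rem}
The choice $n=\lceil k/2\rceil$, $m=\lfloor k/2\rfloor$ yields Lemma~III.7, Theorem~III.8 and Corollary~III.9 of~\cite{hsu17} for all $k\ge4$. The bound on $k$ is needed. For $k=3$ the construction gives a path whose middle vertex belongs to $H$, and the eigenvector $(1,0,-1)^T$ vanishes there.
\end{rem}

\section{Conclusion}

We have proved Hsu's criterion for all connected threshold graphs on at least two vertices and all binary control matrices, starting from an alternating sum of nested complete graphs. For a real control matrix, controllability means that the mean of all rows is nonzero and that the rows in each run are linearly independent after the mean of the earlier rows is subtracted. For a binary matrix, the tests on the successions imply the others, because an average of zeros and ones in which both occur is neither zero nor one. The same description yields the eigenvector algorithm, designs with the fewest controllers, and the single-input result for linked antiregular graphs on at least four vertices.

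\end{document}
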